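# Computing Schrödinger Bridges Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers based on Schrödinger bridges alternate between a forward and a backward problem, so each update changes the goal of the next. We show that this nesting is inherent. Take a standard Gaussian prior, a standard Brownian reference, and a target that is an explicit mixture of product densities. Finding the sign of one coordinate of the optimal control at a given point is then PSPACE-complete, although the target can be sampled exactly and a non-optimal control has a closed form. The hardness extends to every iterate of iterative proportional fitting whose log importance weights are bounded by a prescribed polynomial, whatever the step sizes. It also extends to high-precision computation of the control cost and of the Wasserstein distance. Unless standard hierarchies collapse, the bridge cannot be simulated to high accuracy with a sampler for arbitrary energies, nor computed in a bounded number of outer iterations. The hardness is carried by exponentially rare modes, so the results concern pointwise and high-accuracy computation.

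## 1 Introduction

Let a probability density on $\mathbb R^d$ be specified by an energy,
$$p_{\rm target}\propto e^{-\mathcal E}.$$
A diffusion sampler draws from it by steering a Brownian motion from a simple prior to the target. Many controls achieve this, and the Schrödinger bridge uses the one of least kinetic energy. Koshizuka, Blessing, Zimmer, Pokutta and Richter [14] compute it by iterative proportional fitting (IPF), with a trust region on each update. One feature separates their problem from earlier trust region samplers [3]: the path measure that an update aims at is redefined by every backward step.

Is this moving target an artifact of IPF, or is the optimal bridge harder to compute than a sample? Sampling from an arbitrary energy is NP-hard. However, it stays within the polynomial hierarchy (PH), even at exponentially small error or after conditioning on an exponentially rare event [12, 22]. In contrast, every IPF iteration adds another layer of nested integrals. We prove that these layers cannot be removed, because the Schrödinger system can evaluate a game with polynomially many rounds.

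We make three contributions.

1. We determine the complexity of the Schrödinger bridge. It is PSPACE-complete, already for a Gaussian prior and targets that are trivial to sample (Theorem 1).
2. We show that the hardness does not require solving the Schrödinger system exactly. Any IPF-type iterate that roughly reproduces all mode populations already contains the answer (Proposition 3).
3. We derive lower bounds on the size of learned controls, on high-accuracy simulation, and on the number of outer iterations (Corollaries 6 and 7). One of the iteration bounds is unconditional.

### 1.1 Related work

Schrödinger bridges are surveyed in [15, 19]. Samplers that learn them from an energy alternate between two objectives [14, 16]. The Bridge Matching Sampler [4] avoids the alternation by using a transport that need not be optimal. Step sizes and momentum for IPF are studied in [6, 13, 14]. Exponential convergence with polynomial constants is proved in [7, 8], and our upper bound uses the argument of [7]. These results count exact iterations and do not address the cost of evaluating an iterate in high dimension.

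The closest lower bounds we know are due to Taşkesen et al. They prove that high-precision optimal transport is #P-hard when one marginal is uniform on a cube or has independent coordinates [24, 25]. There the difficulty lies in a single integral, so a method with one round of integration is not excluded. Hardness is also known for Wasserstein barycenters [2] and for posterior sampling and steering with diffusion models [11, 18]. None of these results places a transport problem beyond counting.

Our reduction starts from games against nature [20] and the theorem IP = PSPACE [17, 21]. The random clause check in Proposition 2 is standard; see [9]. The new step is to realize such a game as a transport problem with a Gaussian source.

## 2 Schrödinger bridges

Throughout, the prior is $\mu=\mathcal N(0,I_d)$. The target is $\nu=\lambda*\mathcal N(0,I_d)$, where $\lambda$ is a probability measure on $\{\xi\in\mathbb Z^d:|\xi|\le R\}$. Consider
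$$\mathrm dX_t=u(X_t,t)\,\mathrm dt+\mathrm dW_t,\qquad X_0\sim\mu .$$
The Schrödinger bridge minimizes $\frac12\mathbb E\int_0^1|u|^2\,\mathrm dt$ subject to $X_1\sim\nu$. We write $u^*$ for the optimal control and $\mathcal C(\nu)$ for its cost.

We use the following standard description [15, 19]. The law $\pi^*$ of $(X_0,X_1)$ maximizes $\int\langle x,y\rangle\,\mathrm d\pi-D_{\rm KL}(\pi|\mu\otimes\nu)$ over all couplings of $\mu$ and $\nu$. It has the form $\pi^*=e^{\langle x,y\rangle-\phi^*(x)-\psi^*(y)}\mu\otimes\nu$, with finite convex potentials satisfying
$$\phi^*(x)=\log\int e^{\langle x,y\rangle-\psi^*(y)}\nu(\mathrm dy),\qquad \psi^*(y)=\log\int e^{\langle x,y\rangle-\phi^*(x)}\mu(\mathrm dx).\tag{1}$$
The maximal value is $\Gamma(\nu)=\mu(\phi^*)+\nu(\psi^*)$, and
$$u^*(x,0)=\nabla\phi^*(x)-x,\qquad \mathcal C(\nu)=\tfrac d2+D_{\rm KL}(\nu|\mu)-\Gamma(\nu).\tag{2}$$

### 2.1 Iterative proportional fitting

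Started from the reference process, IPF sets $\phi_0=|x|^2/2$ and iterates
$$\psi_i(y)=\log\int e^{\langle x,y\rangle-\phi_i(x)}\mu(\mathrm dx),\qquad \phi_{i+1}(x)=\log\int e^{\langle x,y\rangle-\psi_i(y)}\nu(\mathrm dy).\tag{3}$$

We call a process a *half-bridge* if it is a Brownian bridge given its endpoints and
$$X_0\sim\mu,\qquad \mathbb P(X_1\in\mathrm dy\mid X_0=x)\propto e^{\langle x,y\rangle}\rho(\mathrm dy),\tag{4}$$
where $\rho$ is a nonzero measure with finite Laplace transform. Its initial control is $u(x,0)=\mathbb E[X_1\mid X_0=x]-x$. Its importance weight is $w=\mathrm d\nu/\mathrm d\mathbb P_1$, where $\mathbb P_1$ is the law of $X_1$.

An IPF step of size $\gamma$ replaces $\rho$ by $w^\gamma\rho$. All forward iterates of IPF, damped IPF [13] and trust region IPF [14] are therefore half-bridges. The Schrödinger bridge is the half-bridge with $w=1$.

### 2.2 Targets that are easy to sample

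A *many-well mixture* is a target of the form
$$\nu=\sum_{j=1}^J\alpha_j\bigotimes_{l=0}^{d-1}\Big(\tfrac12\mathcal N(\xi_{jl},1)+\tfrac12\mathcal N(\xi'_{jl},1)\Big).$$
The rational weights $\alpha_j$ are given in binary, and the integer means are given in unary. In particular, $R$ is polynomial in the input size.

Such a target has a smooth energy and a known normalizing constant, and it can be sampled exactly. It is also easy to reach from $\mu$. Define
$$\bar\xi(x,t)=\frac{\int \xi\, e^{-|x-t\xi|^2/2}\lambda(\mathrm d\xi)}{\int e^{-|x-t\xi|^2/2}\lambda(\mathrm d\xi)},\qquad u(x,t)=\big(1+\tfrac t2\big)\bar\xi(x,t)-\tfrac x2 .$$
By the Fokker–Planck equation, this control gives $X_t\sim\int\mathcal N(t\xi,I_d)\lambda(\mathrm d\xi)$, so $X_1\sim\nu$. The integrals factorize, and $u$ can be evaluated with $O(Jd)$ operations. Any hardness of the bridge must therefore come from optimality.

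## 3 The complexity of Schrödinger bridges

We write the coordinates of a vector as $x^{(0)},\dots,x^{(d-1)}$. All proofs are in Appendix A.

**Theorem 1 (PSPACE-completeness).** *Let the input be a many-well mixture $\nu=\lambda*\mathcal N(0,I_d)$.*

*(a) Given also $x\in\mathbb Z^d$ in unary, it is PSPACE-complete to distinguish $u^*(x,0)^{(1)}\ge1$ from $u^*(x,0)^{(1)}\le-1$. Hardness holds for one fixed sequence of targets, with only $x$ depending on the instance.*

*(b) Given also $\beta$ in unary, computing $\mathcal C(\nu)$ to within $2^{-\beta}$ is PSPACE-hard and is possible in polynomial space.*

*(c) Computing $W_2^2(\mu,\lambda)$ to within $2^{-\beta}$ is PSPACE-hard.*

### 3.1 Encoding a game in the target

A *game* consists of a loss $g:\{\pm1\}^N\to\{0,1\}$ and integers
$$N=N_1>N_2>\dots>N_n=k+1,\qquad n\ge2,$$
whose consecutive differences are 1 or 2. The coordinates $N_i+1,\dots,N_{i-1}$ form a block. We call it a *coin* if it has one coordinate and a *move* if it has two. We require that $g$ depend on each move only through the product of its two signs.

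The positions of level $i\geq1$ are
$$S_i=\{\pm1\}^{N_i}\times\{0\}^{N-N_i}.$$
For $i\ge2$, the *children* of $s\in S_i$ are the elements of $S_{i-1}$ that agree with $s$ in the first $N_i$ coordinates. Set $V_1=g$. Let $V_i(s)$ be the average of $V_{i-1}$ over the children if the new block is a coin, and the minimum if it is a move. For $\omega\in\{\pm1\}^k$, define
$$\operatorname{adv}(\omega)=V_n(-1,\omega,0,\dots,0)-V_n(+1,\omega,0,\dots,0).$$

**Proposition 2 (Games for polynomial space).** *Let $\mathcal L$ be a language in PSPACE. In time polynomial in $k$, one can construct an integer $m$, a game, and a partition of $\{\pm1\}^N$ into at most $128m$ subcubes on which $g$ is constant, with the following property. For every $\omega\in\{\pm1\}^k$,*
$$\operatorname{adv}(\omega)\ge1/m\ \text{ if }\omega\in\mathcal L,\qquad \operatorname{adv}(\omega)\le-1/m\ \text{ otherwise.}$$

Now fix any game and integers $m,L\ge1$. The integer $L$ will be the tolerance on the log importance weights. Put $d=N+1$ and
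$$M=L+d+4,\qquad \eta=\frac1{8m(n+2)},\qquad \theta=\frac{\eta}{8M},\qquad H=\theta^{-4},\qquad B=\frac{48H^2}{\theta}.$$

Add a base level $S_0=\{\pm1\}^N$ with $V_0=0$. The target has one *mode* $a=(i,s)$ for each $0\le i\le n$ and $s\in S_i$. Its centre $y_a$ and its *depth* $\tau_a$ are
$$c_a=(i,\theta s),\qquad y_a=Bc_a\in\mathbb Z^d,\qquad \tau_a=\begin{cases}0,&i=0,\\ H+2+g(s),&i=1,\\ H+2i,&i\ge2.\end{cases}$$
Choose rationals $q_a\in[\frac12e^{-\tau_a^2/2},e^{-\tau_a^2/2}]$ that depend only on $\tau_a$, with $q_a=1$ on the base level. Define
$$\lambda_a=\frac{q_a}{\sum_bq_b},\qquad \nu=\sum_a\lambda_a\,\mathcal N(y_a,I_d).\tag{5}$$
An input $\omega$ is encoded by the starting point
$$x_\omega=(H+2n+2,\ 0,\ \omega/\theta,\ 0,\dots,0)\in\mathbb Z^d.$$

The idea is as follows. A half-bridge assigns a price $p_a$ to each mode, and it sends $x$ essentially to the mode maximizing $\langle x,c_a\rangle-p_a$. The weight $\lambda_a$ forces the region won by $a$ to begin at $x^{(0)}\approx\tau_a$ in the Gaussian tail. Displacements in the other coordinates cost almost nothing in comparison. Hence $p_a$ is about $\tau_a$ plus the lower convex envelope of the prices one level down.

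At the centre of a segment, this envelope is the average of the two ends. At the centre of a square with equal values at opposite corners, it is the smaller of the two values. These are exactly the rules for coins and moves.

**Proposition 3 (Half-bridges evaluate the game).** *Let $\nu$ be given by (5), and consider any half-bridge with $|\log w|\le L$. Suppose that $|\operatorname{adv}(\omega)|\ge1/m$, and let $\varsigma$ be the sign of $\operatorname{adv}(\omega)$. Then*
$$\varsigma\,u(x_\omega,0)^{(1)}\ge1 .$$
*Moreover, whenever $\|x-x_\omega\|_\infty\le\theta$,*
$$\mathbb P\big(\varsigma X_1^{(1)}\ge1\mid X_0=x\big)\ge1-e^{-H^2}.$$

The parameter $L$ can be any prescribed polynomial in $d$. The mode populations may thus be wrong by exponentially large factors without affecting the conclusion.

The answer can also be read from the cost. Let $a_\pm=(n,(\pm1,\omega,0,\dots,0))$. These two modes have the same weight $\alpha$. Define
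$$\lambda^\pm=\lambda\pm\tfrac\alpha2\big(\delta_{y_{a_+}}-\delta_{y_{a_-}}\big),\qquad \nu^\pm=\lambda^\pm*\mathcal N(0,I_d).$$

**Proposition 4 (Costs evaluate the game).** *If $|\operatorname{adv}(\omega)|\ge1/m$, then both*
$$\mathcal C(\nu^+)-\mathcal C(\nu^-)\qquad\text{and}\qquad W_2^2(\mu,\lambda^+)-W_2^2(\mu,\lambda^-)$$
*have the sign of $\operatorname{adv}(\omega)$ and absolute value at least $e^{-H^2}$.*

### 3.2 Convergence of IPF and polynomial space

The matching upper bound comes from IPF itself. On our hard targets it needs only polynomially many iterations. The difficulty lies in evaluating them.

**Proposition 5 (IPF in polynomial space).** *Let $\Lambda=1+R^2$ and $\delta\in(0,\frac12]$. After*
$$i=O\big(\Lambda\,(|x|^2+d\log(\Lambda d/\delta))\big)$$
*iterations of (3),*
$$|\nabla\phi_{i+1}(x)-\nabla\phi^*(x)|\le\delta,\qquad |\mu(\phi_{i+1})+\nu(\psi_i)-\Gamma(\nu)|\le\delta .$$
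*If the weights of $\lambda$ are computable in polynomial space, then $u^*(x,0)$ and $\mathcal C(\nu)$ can be computed to within $\delta$ in space polynomial in the input size, $R$, $|x|$ and $\log(1/\delta)$.*

### 3.3 Consequences for learning and for the outer loop

Let $\nu_k$ be the target (5) obtained from Proposition 2 for a PSPACE-complete language, with $L$ any fixed polynomial in $k$.

**Corollary 6 (Learned controls and simulation).**

*(a) For each $k$, take any half-bridge for $\nu_k$ with $|\log w|\le L$, for example the Schrödinger bridge. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no circuits of polynomial size compute its initial control with error below 1 at all points $x_\omega$.*

*(b) Suppose that a randomized algorithm, given a many-well mixture and $\beta$ in unary, samples in polynomial time from a law within $2^{-\beta}$ of $\pi^*$ in $W_1$. Then $\mathrm{PSPACE}=\mathrm{PH}$, and the polynomial hierarchy collapses. This remains true if the algorithm uses an oracle in PH.*

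Part (a) covers neural networks of polynomial size and precision, however they are trained. The oracle in part (b) suffices to sample from every polynomial-time energy on a grid with error $2^{-\beta}$ [12].

To count outer iterations, we use a model that places no restriction on the update rule. A *method of depth $j$* is a deterministic algorithm with levels $F_0,\dots,F_j$. Each call to a level returns a rational number, in time bounded by a fixed polynomial in the instance size. At unit cost, level $i\ge1$ may call level $i-1$ or request
$$\log\sum_{v\in\{0,1\}^l}\exp F_{i-1}(\chi,v)$$
for a string $\chi$ of its choice. The answer has additive error at most $2^{-\beta}$ in the *exact model* and at most $1/\beta$ in the *approximate model*. Here $l$ and $\beta$ are written in unary, and the method must be correct for all admissible answers.

After discretization, such sums provide normalizing constants, conditional expectations and terminal marginals. One IPF iteration, including a search for the trust region multiplier, therefore adds a bounded number of levels.

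**Corollary 7 (The outer loop is necessary).** *Consider methods that solve the sign problem of Theorem 1(a).*

*(a) In the exact model, bounded depth is impossible unless the counting hierarchy collapses and equals PSPACE.*

*(b) In the approximate model, depth $d^{o(1)}$ is impossible unless every PSPACE language is decidable in alternating polynomial time with $k^{o(1)}$ alternations on inputs of length $k$.*

*(c) Let the target be of the form (5), with the weights $q_a$ available through queries. In the approximate model, bounded depth is impossible unconditionally.*

## 4 Conclusion and limitations

Requiring a diffusion sampler to be kinetically optimal turns a problem with a closed-form solution into a PSPACE-complete one. Step size rules can stabilize the outer loop of IPF, but they cannot remove this obstruction in general.

The results concern the worst case. Our hard targets are exponentially close in total variation to a single product density, and the points $x_\omega$ lie in the tail of the prior. We therefore obtain hardness for pointwise accuracy, for relative accuracy on all modes, and for running time polynomial in $\log(1/\delta)$. We prove nothing about average error $1/\mathrm{poly}(d)$. Whether that weaker task lies in PH is open. We have not optimized the polynomials in the reduction, and they have high degree.

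## References

[1] W. Aiello, S. Goldwasser, J. Håstad. On the power of interaction. *FOCS*, 1986; *Combinatorica* 10, 1990.

[2] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.* 4, 2022.

[3] D. Blessing, J. Berner, L. Richter, C. Domingo-Enrich, Y. Du, A. Vahdat, G. Neumann. Trust region constrained measure transport in path space for stochastic optimal control and inference. *NeurIPS*, 2025.

[4] D. Blessing, L. Richter, J. Berner, E. Malitskiy, G. Neumann. Bridge matching sampler: Scalable sampling via generalized fixed-point diffusion matching. arXiv:2603.00530.

[5] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[6] L. Chen, Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267.

[7] A. Chiarini, G. Conforti, G. Greco, L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235.

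[8] L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.

[9] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26, 1997.

[10] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

[11] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[12] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.

[13] M. R. Karimi, Y.-P. Hsieh, A. Krause. Sinkhorn flow as mirror flow. *AISTATS*, 2024.

[14] T. Koshizuka, D. Blessing, M. Zimmer, S. Pokutta, L. Richter. A trust region approach for learning Schrödinger bridges. arXiv:2611.11649.

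[15] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.

[16] G.-H. Liu, J. Choi, Y. Chen, B. K. Miller, R. T. Q. Chen. Adjoint Schrödinger bridge sampler. *NeurIPS*, 2025.

[17] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.

[18] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.

[19] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2021.

[20] C. Papadimitriou. Games against nature. *J. Comput. System Sci.* 31, 1985.

[21] A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.

[22] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.* 14, 1985.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

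[24] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. *Math. Program.* 199, 2023.

[25] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, K. Natarajan. Discrete optimal transport with independent marginals is #P-hard. *SIAM J. Optim.* 33, 2023.

## A Proofs and additional propositions

### A.1 Notation

We write $\mathbf e_0,\dots,\mathbf e_{d-1}$ for the standard basis and $\mu(f)=\int f\,\mathrm d\mu$. For $r\ge0$ and $0<h\le1$,
$$\mu(x^{(0)}>r)\le e^{-r^2/2},\qquad \mu(|x|>r)\le2^{d/2}e^{-r^2/4},\qquad \mu\big(x+[-h,h]^d\big)\ge e^{-|x|^2/2}(h/3)^d.\tag{6}$$
The second bound follows from $\mu(e^{|x|^2/4})=2^{d/2}$. The third follows from the symmetry of the cube and $\cosh\ge1$.

In the construction (5), there are at most $2^{d+1}$ modes, and $n<d\le M\le1/(256\theta)$. Consequently,
$$H\theta=\theta^{-3}\ \ge\ M+\frac d{2\theta^2}+d\log\frac3\theta+2 .\tag{7}$$
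We also have $\tau_a^2/2+M\le H^2$. Since $\|c_a-c_b\|_1\le2d$,
$$|\langle x-x',c_a-c_b\rangle|\le\eta\qquad\text{whenever }\|x-x'\|_\infty\le2\theta.\tag{8}$$

For $a=(i,s)$, define the *ideal price* and its affine function by
$$p_a^\circ=\sum_{l=1}^i(H+2l)+V_i(s),\qquad \ell_a^\circ(x)=\langle x,c_a\rangle-p_a^\circ .$$

### A.2 Auxiliary results

**Lemma 8 (Ideal prices).** *Let $a$ be a mode with $\tau_a>0$.*

*(i) There are modes $a',a''$ of smaller depth such that*
$$c_a=\tfrac12(c_{a'}+c_{a''})+\mathbf e_0,\qquad p^\circ_a=\tfrac12(p^\circ_{a'}+p^\circ_{a''})+\tau_a .$$

*(ii) There is $z\in[-1,1]^N$ such that the point $x_a=(\tau_a,z/\theta)$ satisfies $\ell^\circ_a(x_a)\ge\ell^\circ_b(x_a)$ for every mode $b$ of smaller depth.*

*Proof.* First let $a=(1,s)$. For (i), take $a'=a''=(0,s)$. For (ii), take $z=s$, which gives $\ell_a^\circ(x_a)=N$. A base mode gives at most $N$. A mode $(1,s')$ of smaller depth has $s'\ne s$, so it gives at most $1+(N-2)$.

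Now let $a=(i,s)$ with $i\ge2$. There are opposite children $s\pm h$ with
$$V_i(s)=\tfrac12\big(V_{i-1}(s+h)+V_{i-1}(s-h)\big).$$
For a coin, this is the definition. For a move, take a minimizing child and flip both new signs, which leaves $V_{i-1}$ unchanged. The modes $(i-1,s\pm h)$ prove (i).

For (ii), put
$$z=s+\tfrac12\big(V_{i-1}(s+h)-V_{i-1}(s-h)\big)h .$$
For a move, this is simply $z=s$. The modes of smaller depth are the $b=(j,s')$ with $j<i$, and
$$\ell_a^\circ(x_a)-\ell_b^\circ(x_a)=\sum_{l=j+1}^i2(i-l)+\big[N_i-V_i(s)\big]-\big[\langle z,s'\rangle-V_j(s')\big].$$
The first bracket is at least $N_i-1$. There are three cases.

- If $j=i-1$ and $s'$ is a child of $s$, the second bracket equals the first for a coin and is at most the first for a move.
- If $j=i-1$ and $s'$ is not a child, the second bracket is at most $N_i-2+\frac12$.
- If $j\le i-2$, the second bracket is at most $N_i+\frac12$, and the sum is at least 2.

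In every case the difference is nonnegative. ∎

Every point within sup-norm distance $2\theta$ of some $x_a$ or $x_\omega$ has Euclidean norm at most $1.1H$.

The next lemma is the core of the reduction. In it, $\kappa_a(x)$ stands for the probability that $x$ is sent to mode $a$.

**Lemma 9 (Populations determine prices).** *Let $p_a$ be real numbers and put $\ell_a(x)=\langle x,c_a\rangle-p_a$. Let $\kappa_a\ge0$ be measurable functions with $\sum_a\kappa_a\le1$. Assume the following.*

*(A) If $|x|\le4H$ and $\ell_a(x)\le\ell_b(x)-\eta$ for some $b$, then $\kappa_a(x)\le e^{-16H^2}$.*

*(B) For every mode $a$,*
$$\mu(\kappa_a)\ge e^{-\tau_a^2/2-M},\qquad 1-\sum_{b:\,\tau_b<\tau_a}\mu(\kappa_b)\le e^{-\tau_a^2/2+M}.$$

*Then, after adding one constant to all $p_a$, we have $|p_a-p_a^\circ|\le1/(4m)$ for every $a$.*

*Proof.* Call $a$ *active* at $x$ if $\ell_a(x)>\ell_b(x)-\eta$ for all $b$. By (A), (B) and (6),
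$$\mu(a\text{ is active})\ge e^{-\tau_a^2/2-M}-e^{-16H^2}-2^{d/2}e^{-4H^2}>\tfrac12e^{-\tau_a^2/2-M}.\tag{9}$$
We proceed by induction on the depth.

**Part 1: The base level.** Let $a$ and $b$ be base modes. Since $\mu(|x|>4\sqrt M)<\frac12e^{-M}$, the mode $a$ is active at some $x$ with $|x|\le4\sqrt M$. Hence
$$p_a-p_b<\langle x,c_a-c_b\rangle+\eta\le4\sqrt M\cdot2\theta\sqrt d+\eta\le2\eta .$$
Shift the prices so that one base mode has price zero. Then $|p_a-p_a^\circ|\le2\eta$ on the base level.

**Part 2: Upper bound.** Let $\tau_a>0$, and suppose that $|p_b-p_b^\circ|\le\Delta$ whenever $\tau_b<\tau_a$. By (6) and (7),
$$\mu(x^{(0)}>\tau_a+\eta)\le e^{-\tau_a^2/2-\tau_a\eta}\le e^{-\tau_a^2/2-M-2}.$$
By (9), the mode $a$ is therefore active at some $x$ with $x^{(0)}\le\tau_a+\eta$. Average the inequalities $\ell_a(x)>\ell_b(x)-\eta$ over the two modes of Lemma 8(i). All coordinates except $x^{(0)}$ cancel, and we obtain
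$$p_a<\tfrac12(p_{a'}+p_{a''})+x^{(0)}+\eta\le p_a^\circ+\Delta+2\eta .$$

**Part 3: Lower bound.** Suppose that $p_a<p_a^\circ-\Delta-2\eta$. Lemma 8(ii) gives $\ell_a(x_a)>\ell_b(x_a)+2\eta$ for every $b$ of smaller depth. By (8), the inequality $\ell_a\ge\ell_b+\eta$ then holds on the cube
$$U=x_a-\theta\mathbf e_0+[-\theta,\theta]^d .$$
By (A), the sum of these $\kappa_b$ is at most $\frac12$ on $U$. Using (6) and (7), we find
$$1-\sum_{b:\,\tau_b<\tau_a}\mu(\kappa_b)\ \ge\ \tfrac12\mu(U)\ \ge\ \tfrac12\exp\Big(-\frac{(\tau_a-\theta)^2}2-\frac d{2\theta^2}\Big)\Big(\frac\theta3\Big)^d\ >\ e^{-\tau_a^2/2+M}.$$
This contradicts (B).

Each depth thus adds at most $2\eta$ to the error. There are at most $n+2$ depths, and $2\eta(n+2)=1/(4m)$. ∎

**Lemma 10 (Regularity).** *The potentials in (1) and (3) satisfy $0\preceq\nabla^2\psi\preceq I$ and $0\preceq\nabla^2\phi\preceq\Lambda I$. Moreover, $|\nabla\phi_i(0)|$ and $|\nabla\psi_i(0)|$ are at most $(i+1)(R+2\sqrt d)$.*

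*Proof.* The gradients and Hessians are the means and covariances of the normalized integrands in (1) and (3). In particular, all potentials are convex.

A density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succeq I$ has covariance at most $I$ [5]. Its mean lies within $\sqrt d$ of the minimizer of $\Phi$, and that minimizer has norm at most $|\nabla\Phi(0)|$. This gives the Hessian bound for $\psi$, together with $|\nabla\psi_i(0)|\le|\nabla\phi_i(0)|+\sqrt d$.

The normalized integrand defining $\phi(x)$ is a mixture, over centres $\xi$, of the densities proportional to
$$e^{\langle x+\xi,y\rangle-\psi(y)-|y|^2/2}.$$
Each has covariance at most $I$, so its mean is a 1-Lipschitz function of $x+\xi$. The means therefore lie in a ball of radius $R$, and the mixture has covariance at most $(1+R^2)I$. The same representation gives $|\nabla\phi_{i+1}(0)|\le|\nabla\psi_i(0)|+R+\sqrt d$. Induction from $\nabla\phi_0(0)=0$ completes the proof. ∎

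### A.3 Proofs of Propositions 2, 3 and 4

*Proof of Proposition 2.* By [17, 21], $\mathcal L$ has a public-coin interactive proof of polynomial length. On inputs in $\mathcal L$, some prover is always accepted. On other inputs, every prover is rejected with probability at least $\frac12$. After padding, the schedule of bits depends only on $k$.

The verifier's decision is a circuit in $\omega$ and the transcript. Introduce one variable per gate to express acceptance as a 3-CNF formula, and let the prover supply these variables last. Repeat clauses until their number is a power of two, and write this number as $m/4$.

The coordinates of the game are, in order:

- a selector sign;
- the input $\omega$;
- a coin for each verifier bit and a move for each prover bit, in protocol order, where a prover bit is the product of the two signs of its move;
- $\log_2m$ final coins.

If the selector is $+1$, the first $\log_2(m/4)$ final coins choose a clause, and $g=1$ exactly when that clause is violated. The value is then $0$ for $\omega\in\mathcal L$ and at least $\frac12\cdot\frac4m=\frac2m$ otherwise.

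If the selector is $-1$, let $g=1$ exactly when all final coins equal $+1$. The value is then $1/m$. This gives the bounds on $\operatorname{adv}(\omega)$.

Once the selector and the final coins are fixed, $g$ depends on at most six further coordinates. This gives a partition into at most $2\cdot m\cdot64$ subcubes. ∎

*Proof of Proposition 3.*

**Part 1: The prices of a half-bridge.** Let $K_a$ be the ball of radius $4H$ around $y_a$. These balls are disjoint. With $\rho$ as in (4), set
$$\kappa_a(x)=\mathbb P(X_1\in K_a\mid X_0=x),\qquad p_a=-B^{-1}\log\rho(K_a).\tag{10}$$
The prices are finite, because $\rho$ is finite and $\mathbb P_1(K_a)>0$.

For $|x|\le4H$, the number $\log\int_{K_a}e^{\langle x,y\rangle}\rho(\mathrm dy)$ is within $16H^2$ of $B\ell_a(x)$. If $\ell_a(x)\le\ell_b(x)-\eta$, it follows that
$$\kappa_a(x)\le\frac{\kappa_a(x)}{\kappa_b(x)}\le e^{-B\eta+32H^2}\le e^{-16H^2}.$$
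This is (A).

Each Gaussian component has mass at most $2^{d/2}e^{-4H^2}$ outside its own ball, and $1\le\sum_bq_b\le2^{d+1}$. Hence
$$\nu(K_a)\ge2^{-d-3}e^{-\tau_a^2/2},\qquad 1-\sum_{b:\,\tau_b<\tau_a}\nu(K_b)\le2^{d+2}e^{-\tau_a^2/2}.$$
Together with $|\log w|\le L$, this gives (B). In the same way,
$$\mathbb P\Big(X_1\notin\bigcup_aK_a\Big)\le e^{M-4H^2}.\tag{11}$$
By Lemma 9, every difference $p_a-p_b$ is within $1/(2m)$ of $p^\circ_a-p^\circ_b$.

**Part 2: The preferred mode at $x_\omega$.** Let $z=(0,\omega,0,\dots,0)\in\mathbb R^N$. For $b=(j,s')$,
$$\ell_b^\circ(x_\omega)=\sum_{l=1}^j2(n+1-l)+\langle z,s'\rangle-V_j(s').$$
For $b=a_\pm$, this equals $n(n+1)+k-V_n(\pm1,\omega,0,\dots,0)$. For every other mode, it is at most $n(n+1)+k-2$.

Thus $a=a_\varsigma$ beats all other modes by at least $1/m$ under the ideal prices. It beats them by at least $1/(2m)\ge2\eta$ under the actual prices. By (8) and (A),
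$$\sum_{b\ne a}\kappa_b(x)\le e^{-2H^2}\qquad\text{whenever }\|x-x_\omega\|_\infty\le2\theta.\tag{12}$$

**Part 3: The mass outside the balls.** We now turn the average bound (11) into a pointwise one. Put
$$Z(x)=\int_{K_a}e^{\langle x,y-y_a\rangle}\rho(\mathrm dy),\qquad A(x)=\int_{\mathbb R^d\setminus K_a}e^{\langle x,y-y_a\rangle}\rho(\mathrm dy).$$
Then $\kappa_a=Z/(A+Z)$, the function $A$ is convex, and $\log Z$ is $4H$-Lipschitz.

Fix $x$ with $\|x-x_\omega\|_\infty\le\theta$, and let $v$ be uniform on $[-\theta,\theta]^d$. The laws of $x\pm v$ have densities at most $(3/\theta)^de^{H^2}$ with respect to $\mu$. By (11) and (7),
$$\mathbb E_v\sum_\pm\mathbb P\Big(X_1\notin\bigcup_bK_b\ \Big|\ X_0=x\pm v\Big)\le2(3/\theta)^de^{M-3H^2}\le e^{-2H^2}.$$
Choose $v$ for which the sum is at most $e^{-2H^2}$. Together with (12), this gives $A(x\pm v)\le4e^{-2H^2}Z(x\pm v)$. Since $|v|\le1$,
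$$A(x)\le\max_\pm A(x\pm v)\le4e^{4H-2H^2}Z(x)\le e^{-H^2}Z(x).\tag{13}$$
Hence $\kappa_a(x)\ge1-e^{-H^2}$. Since $y_a^{(1)}=48\varsigma H^2$, the second claim follows.

**Part 4: The control.** The function $F=\log(A+Z)$ is convex, and $\nabla F(x)=\mathbb E[X_1\mid X_0=x]-y_a$. By (13),
$$\pm\theta\,\partial_1F(x_\omega)\le F(x_\omega\pm\theta\mathbf e_1)-F(x_\omega)\le\log2+4H\theta .$$
So $|\partial_1F(x_\omega)|\le5H$. As $x_\omega^{(1)}=0$, we conclude that $\varsigma\,u(x_\omega,0)^{(1)}\ge48H^2-5H\ge1$. ∎

*Proof of Proposition 4.* Write $G_\pm=\mathcal N(y_{a_\pm},I_d)$, so that $\nu^+-\nu^-=\alpha(G_+-G_-)$. Note that $\alpha\ge e^{-H^2}$.

**Part 1: Duality.** Let $(\phi^\pm,\psi^\pm)$ be the potentials for $\nu^\pm$. By the second equation in (1), $e^{\langle x,y\rangle-\phi^--\psi^-}\mu\otimes\nu^+$ is a probability measure. The relative entropy of the optimal coupling for $\nu^+$ with respect to this measure is nonnegative. This says that
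$$\Gamma(\nu^+)\le\mu(\phi^-)+\nu^+(\psi^-).$$
Exchanging the signs gives a second inequality, and together they yield
$$\alpha\,(G_+-G_-)(\psi^+)\le\Gamma(\nu^+)-\Gamma(\nu^-)\le\alpha\,(G_+-G_-)(\psi^-).\tag{14}$$

**Part 2: From potentials to prices.** Let $\tilde\nu$ be either of $\nu^\pm$, with potential $\psi$. Since $\frac12\nu\le\tilde\nu\le\frac32\nu$, the bridge to $\tilde\nu$ is a half-bridge with $\rho=e^{-\psi}\tilde\nu$ and $|\log w|\le1$. By Part 1 of the preceding proof, its prices (10) satisfy
$$|p_{a_+}-p_{a_-}+\operatorname{adv}(\omega)|\le\frac1{2m}.\tag{15}$$

Since $\nabla\psi(y)=\mathbb E[X_0\mid X_1=y]$, Jensen's inequality gives $\tilde\nu(e^{|\nabla\psi|^2/4})\le2^{d/2}$. Also $\tilde\nu(K_a)\ge e^{-H^2}$. Hence $|\nabla\psi|\le4H$ at some point of $K_a$.

By Lemma 10, it follows that $|\nabla\psi(y_a)|\le8H$ and that $|\psi-\psi(y_a)|\le40H^2$ on $K_a$. Therefore $|Bp_a-\psi(y_a)|\le41H^2$. Lemma 10 also gives $|G_\pm(\psi)-\psi(y_{a_\pm})|\le d/2$. Inserting these bounds and (15) into (14), we obtain
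$$\big|\Gamma(\nu^+)-\Gamma(\nu^-)+\alpha B\operatorname{adv}(\omega)\big|\le\alpha\Big(\frac B{2m}+83H^2\Big).$$

**Part 3: The control cost.** The targets $\nu^\pm$ have equal second moments. By convexity, the difference $\nu^+(\log\nu^+)-\nu^-(\log\nu^-)$ lies between the two numbers $\alpha(G_+-G_-)(\log\nu^\pm)$.

As densities, $\frac\alpha2G_\pm\le\tilde\nu\le1$. Hence $-H^2\le G_\pm(\log\tilde\nu)\le0$, and the terms $D_{\rm KL}(\nu^\pm|\mu)$ differ by at most $\alpha H^2$. Since $84H^2\le B/(4m)$, formula (2) gives
$$\big|\mathcal C(\nu^+)-\mathcal C(\nu^-)-\alpha B\operatorname{adv}(\omega)\big|\le\frac{3\alpha B}{4m}.$$
This proves the first claim.

**Part 4: The Wasserstein distance.** By Kantorovich duality, the maximum of $\int\langle x,y\rangle\,\mathrm d\pi$ over couplings of $\mu$ and $\lambda^\pm$ is
$$\Gamma_0^\pm=B\min_p\Big\{\mu\big(\max_a\ell_a\big)+\sum_a\lambda^\pm_ap_a\Big\}.$$
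At a minimizer $p^\pm$, the set on which $\ell_a$ is strictly largest has $\mu$-measure $\lambda_a^\pm$. The indicators of these sets satisfy (A) and (B). By Lemma 9, both minimizers satisfy (15).

Using each minimizer as a competitor in the other problem gives
$$\alpha B\,(p^+_{a_+}-p^+_{a_-})\le\Gamma_0^+-\Gamma_0^-\le\alpha B\,(p^-_{a_+}-p^-_{a_-}).$$
The second moments again agree, so the difference of the squared distances is $-2(\Gamma_0^+-\Gamma_0^-)$. The claim follows. ∎

### A.4 Proof of Proposition 5

**Part 1: Linear convergence.** We follow the argument of [7]. Define
$$\pi_i=e^{\langle x,y\rangle-\phi_i-\psi_i}\mu\otimes\nu,\qquad \pi_i'=e^{\langle x,y\rangle-\phi_{i+1}-\psi_i}\mu\otimes\nu .$$
The second marginal of $\pi_i$ is $\nu$, and we call its first marginal $\mu_i$. The first marginal of $\pi_i'$ is $\mu$. Both couplings have the same conditional law $Q_x$ given $x$. Put
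$$D_i=D_{\rm KL}(\pi^*|\pi_i')=\mu(\phi_{i+1})+\nu(\psi_i)-\Gamma(\nu).$$
All integrals are finite by Lemma 10. By data processing,
$$D_{i-1}-D_i=D_{\rm KL}(\mu|\mu_i)+D_{\rm KL}(\pi_i|\pi'_{i-1})\ge D_{\rm KL}(\mu_i|\mu).$$

Let $(X,X')$ be a $W_2$-optimal coupling of $\mu$ and $\mu_i$, and draw $Y\sim Q_{X'}$. Then $(X,Y)$ is a coupling of $\mu$ and $\nu$. Among such couplings, $\pi^*$ minimizes $D_{\rm KL}(\cdot|\pi_i')$. Hence
$$D_i\le\mathbb E\,D_{\rm KL}(Q_{X'}|Q_X)\le\tfrac\Lambda2W_2^2(\mu,\mu_i)\le\Lambda D_{\rm KL}(\mu_i|\mu).$$
The first step uses convexity of relative entropy. The second holds because $D_{\rm KL}(Q_{x'}|Q_x)$ is a Bregman divergence of $\phi_{i+1}$. The third is Talagrand's inequality $W_2^2(\cdot,\mu)\le2D_{\rm KL}(\cdot|\mu)$ [23].

Combining the last two displays gives $D_i\le\frac\Lambda{1+\Lambda}D_{i-1}$. Moreover, $\psi_0\le|y|^2/4$ and $\Gamma(\nu)\ge0$, so $D_0\le d+R^2$.

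**Part 2: Pointwise convergence.** Let $f=\nabla\phi^*-\nabla\phi_{i+1}$. Apply the variational formula for relative entropy to linear functions and use Lemma 10. This gives
$$D_{\rm KL}\big(\pi^*(\cdot|x)\,|\,Q_x\big)\ge\sup_v\Big\{\langle v,f(x)\rangle-\tfrac\Lambda2|v|^2\Big\}=\frac{|f(x)|^2}{2\Lambda}.$$
Thus $\mu(|f|^2)\le2\Lambda D_i$.

The function $f$ is $\Lambda$-Lipschitz. If $|f(x)|>\delta$, then (6) therefore gives
$$\mu(|f|^2)\ge\frac{\delta^2}4\,e^{-|x|^2/2}\Big(\frac{\delta}{6\Lambda\sqrt d}\Big)^d .$$
Together with Part 1, this proves the iteration bound.

**Part 3: Space.** Expand $\nu$ as a sum over its centres. Every integral in (3) then has the form $\int e^{-\Phi}$ with $I\preceq\nabla^2\Phi\preceq(1+\Lambda)I$. By Lemma 10, $|\nabla\Phi(0)|$ is at most the norm of the evaluation point plus a fixed polynomial.

By strong log-concavity, the ball of radius $|\nabla\Phi(0)|+\sqrt d+r$ carries all but a fraction $e^{-r^2/2}$ of the integral. On this ball, $\nabla\Phi$ is polynomially bounded. For any polynomial $\beta$, a Riemann sum with mesh $2^{-\mathrm{poly}}$ therefore gives the logarithm of the integral to within $2^{-\beta}$.

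Evaluate these sums recursively. The radii grow additively, so all points and potential values remain polynomially bounded. Errors also add, since log-sum-exp is 1-Lipschitz in the sup-norm. Each level of the recursion stores a grid point, a centre and a partial sum, and there are polynomially many levels.

Finally, the Hessian bound lets us obtain $\nabla\phi_{i+1}(x)$ by finite differences. The cost follows from (2) by three more quadratures of functions of quadratic growth against measures with Gaussian tails. ∎

### A.5 Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1.* Apply Proposition 2 to a PSPACE-complete language and form the target (5).

Each level $i\ne1$ has constant weights on the product set $S_i$, so it contributes one product density. Level 1 contributes one product density per subcube of the partition. Thus $\nu$ is a many-well mixture with at most $n+128m$ terms. Its means are polynomially bounded, and its weights can be chosen with $O(H^2)$ bits. It is constructible in polynomial time and depends only on $k$.

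The targets $\nu^\pm$ are many-well mixtures as well. Indeed, $S_n$ splits into the positions of $a_\pm$ and $k$ further subcubes, according to the first coordinate that differs from $\omega$.

Propositions 3 and 4 now give the three hardness claims. Proposition 5 gives the upper bounds. ∎

*Proof of Corollary 6.* Part (a) follows from Proposition 3, because the sign of coordinate 1 of the output at $x_\omega$ decides whether $\omega\in\mathcal L$.

For (b), define
$$h(x)=\big(1-\|x-x_\omega\|_\infty/\theta\big)_+,\qquad f_\pm(x,y)=h(x)\min\{1,(\pm y^{(1)})_+\}.$$
By (6), $\mu(h)\ge e^{-H^2}$. By Proposition 3,
$$\pi^*(f_\varsigma)\ge(1-e^{-H^2})\mu(h),\qquad \pi^*(f_{-\varsigma})\le e^{-H^2}\mu(h).$$

Run the sampler with $\beta=3H^2$. The functions $f_\pm$ are $2/\theta$-Lipschitz, so their expectations change by at most $\mu(h)/100$. Under the sampler, the expectation of $f_\varsigma$ is thus more than ten times that of $f_{-\varsigma}$.

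Each expectation is a sum of nonnegative terms over the sampler's random strings. Stockmeyer's theorem [22] states that such a sum can be approximated to inverse-polynomial relative error in deterministic polynomial time, using a $\Sigma_2$ oracle relative to the summand. Hence $\varsigma$ can be determined in PH. A PSPACE-complete language then lies in a fixed level of PH, which proves the claim. ∎

*Proof of Corollary 7.* Before evaluating a sum, we find its largest exponent by binary search with an NP oracle and subtract it.

(a) In the exact model, admissible answers for level $i$ can be computed in polynomial time with a #P oracle relative to level $i-1$. A method of bounded depth therefore lies in a fixed level of the counting hierarchy. By Theorem 1(a), that level contains PSPACE.

(b) In the approximate model, fix the answers to be those of Stockmeyer's deterministic algorithm. The statement that level $i$ returns a given value can then be expressed with a bounded number of quantifier blocks, followed by a polynomial-time computation that calls level $i-1$. Guess the values of those calls, and check a universally chosen one recursively. This simulates depth $j$ with $O(j)$ alternations, in time polynomial in $j$ and the instance size. Since $d$ is polynomial in $k$, Propositions 2 and 3 give the claim.

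(c) Aiello, Goldwasser and Håstad [1] construct an oracle $\mathcal O$ and a language $\mathcal L\notin\mathrm{PH}^{\mathcal O}$ that has an interactive proof of polynomial length relative to $\mathcal O$. By [10], whose proof relativizes, we may assume public coins and error at most $\frac13$.

Build a game as in Proposition 2, without the clause check and with one final coin. For selector $+1$, let $g$ indicate that the verifier rejects. For selector $-1$, let $g$ indicate that the final coin is $+1$. Then $\operatorname{adv}(\omega)\ge\frac16$ on $\mathcal L$ and $\operatorname{adv}(\omega)\le-\frac16$ elsewhere.

With $m=6$, each weight $q_a$ is computable in polynomial time relative to $\mathcal O$. By Proposition 3 and the simulation in (b), a method of bounded depth would place $\mathcal L$ in $\mathrm{PH}^{\mathcal O}$. This is a contradiction. ∎
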